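# Optimal Sequence Length in Ultrafilter Extensions for Path Predicate Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ultrafilter extensions for Path Predicate Modal Logic (PPML) were recently defined using ultrafilters over all finite sequences of points. We determine how long these sequences have to be. More precisely, we truncate the underlying frame to sequences of length at most $k$, and allow any interpretation of the predicates that preserves truth. In the worst case over signatures whose predicates have arity at most $r$, the least sufficient $k$ is $\min(r,2)$ for countable signatures, and $r$ for signatures of size $\aleph_1$. It is also $r$, already with two predicates, if the construction must respect bounded morphisms. The upper bounds produce saturated structures, while the lower bounds do not assume saturation. All results are proved in ZFC.

## 1 Introduction

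Ultrafilter extensions are a standard tool in the model theory of Basic Modal Logic (BML). The ultrafilters over the points of a Kripke model form a saturated model in which the original points keep their theories. Logical equivalence therefore becomes bisimilarity between extensions [1, Sec. 2.5].

Path Predicate Modal Logic (PPML), introduced by Figueira and Goren-Roig [5] as an abstraction of data-aware logics, replaces propositional symbols by predicates of arbitrary arity. An $r$-ary predicate is evaluated on the last $r$ points visited. Fervari, Figueira, Goren-Roig and Torres [4] recently defined an ultrafilter extension for this logic, and proved that it is saturated and preserves truth. Its points are ultrafilters over *all nonempty finite sequences* of original points. As they observe, it does not specialize to the classical construction, and it turns finite structures into infinite ones.

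This raises the question of how far the sequences can be shortened. It is easy to see that length $r$ is enough for predicates of arity at most $r$. One might expect this to be optimal, since ultrafilters over the short segments of a path do not determine an ultrafilter over the whole path. We show that the answer depends on the size of the signature and on the uniformity required of the construction.

| Setting (predicates of arity at most $r$) | Least length that always suffices |
|---|---|
| Countable signatures | $\min(r,2)$ |
| Signatures of size $\aleph_1$ or more | $r$ |
| Constructions respecting bounded morphisms, with two or more predicates | $r$ |

Without a bound on arities, length $2$ still suffices in the first row, and no finite length suffices in the other two. The lower bounds concern the truncations of the frame used in [4], with arbitrary interpretations of the predicates. They say nothing about other saturated companions, such as ultrapowers.

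Besides [4], the closest earlier work concerns ultrafilter extensions of first-order structures. Two such constructions, due to Goranko and to Saveliev, are compared in [9]. Both use ultrafilters over points and a fixed rule for extending relations. Molnár [8] shows that the classical extension is elementary for graphs of bounded degree. In general it does not preserve the number of successors, and Sano and Ma [10] replace it by a different construction for graded modal logic. Our example for length $1$ is a simple instance of this known defect. The main work lies in the lengths $k\geq2$.

**Outline and Contributions.** In Sec. 2, we define $k$-extensions and check that the construction of [4] can be truncated at the maximal arity (Prop. 4).

In Sec. 3, we prove that every structure over a countable signature has a saturated $2$-extension, whatever the arities (Thm. 9). A variant contains the original structure as a substructure and leaves finite structures unchanged (Cor. 10).

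In Sec. 4, we prove the matching lower bounds (Prop. 11, Thm. 12 and Thm. 14) and obtain the full classification (Thm. 15). The bound for $\aleph_1$ predicates needs no assumption on the continuum. It uses an ultrafilter that is determined by $\aleph_1$ of its members together with its image under a finite-to-one map, although the map is injective on none of its members (Lemma 13). Sec. 5 contains some closing remarks.

## 2 PPML and Truncated Ultrafilter Extensions

### 2.1 Path Predicate Modal Logic

**Preliminaries.** We follow the notation of [4]. A **signature** $\sigma$ is a set of relation symbols of positive arity containing a binary symbol $E$. Its other symbols are called **predicates**. The **frame** of a $\sigma$-structure $\mathcal A$ is $(A,E^{\mathcal A})$, and $a\prec b$ means $(a,b)\in E^{\mathcal A}$.

A **valuation** is an element of $A^+$, the set of nonempty finite sequences over $A$. We write $\mathrm{last}(s)$ for the last element of $s$, and $\mathrm{last}_k(s)$ for its suffix of length $\min(k,|s|)$. We put $\mathfrak c=2^{\aleph_0}$.

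**Syntax and Semantics.** Formulas are built from $\top$ and the predicates using $\neg$, $\wedge$ and $\Diamond$. The non-Boolean clauses are

$$
\begin{aligned}
\mathcal A,s\models R &\quad\text{iff}\quad \mathrm{arity}(R)\leq|s|\text{ and }\mathrm{last}_{\mathrm{arity}(R)}(s)\in R^{\mathcal A},\\
\mathcal A,s\models\Diamond\phi &\quad\text{iff}\quad \mathcal A,sa\models\phi\text{ for some }a\text{ with }\mathrm{last}(s)\prec a.
\end{aligned}
$$

We write $(\mathcal A,s)\equiv(\mathcal B,t)$ if $|s|=|t|$ and the two valuations satisfy the same formulas.

Transcribing these clauses for valuations of length $n$ gives the **standard translation** $\mathrm{ST}_n(\phi)$, a first-order formula in $x_1,\dots,x_n$. It sends an $r$-ary predicate $R$ to $R(x_{n-r+1},\dots,x_n)$, or to $\bot$ if $r>n$. It commutes with the Boolean connectives, and

$$\mathrm{ST}_n(\Diamond\phi)=\exists x_{n+1}\,(E(x_n,x_{n+1})\wedge\mathrm{ST}_{n+1}(\phi)).$$

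A structure is **PPML-saturated** if, for every valuation $s$, each set of formulas that is finitely satisfiable in $\{sa\mid\mathrm{last}(s)\prec a\}$ is satisfiable there. A **bisimulation** relates valuations of equal length that satisfy the same predicates, subject to the usual zig and zag conditions for appending a successor. Bisimilar valuations are equivalent, and the converse holds between PPML-saturated structures [4, Thms. 7 and 10].

### 2.2 Ultrafilter Frames

Let $\beta W$ be the set of ultrafilters over $W$, and let $\pi_x$ be the principal ultrafilter at $x$. The **image** of an ultrafilter $z$ under a map $g$ is $g_*z=\{Y\mid g^{-1}[Y]\in z\}$. It is the only ultrafilter containing $g[X]$ for every $X\in z$. We also use this notation when $g$ is defined only on a member of $z$.

Given a frame $(W,\to)$, let $m(Y)$ be the set of points with a successor in $Y$. The classical ultrafilter extension of the frame has domain $\beta W$, with $u\prec v$ iff $m(Y)\in u$ for all $Y\in v$. We will repeatedly use two standard facts.

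**Lemma 1.**

1. *If $u\prec v$ and $X\in u$, then the set of successors of elements of $X$ belongs to $v$.*
2. *If $g(j)\to h(j)$ for all $j$ in a member of an ultrafilter $z$, then $g_*z\prec h_*z$.*

*Proof.* For (1), let $Y$ be the complement of that set. Then $m(Y)\cap X=\emptyset$, so $Y\notin v$. For (2), restrict both maps to the given member of $z$. Then $h^{-1}[Y]\subseteq g^{-1}[m(Y)]$ for every $Y$. ∎

In particular, $x\to y$ implies $\pi_x\prec\pi_y$, and an ultrafilter containing $m(W)$ has a successor.

### 2.3 Truncating the Sequences

For $1\leq k\leq\omega$, let $A^{\leq k}$ be the set of valuations of length at most $k$. We turn it into a frame by putting

$$s\to\mathrm{last}_k(sa)\qquad\text{whenever }\mathrm{last}(s)\prec a.$$

Let $U_k(\mathcal A)$ be the classical ultrafilter extension of this frame. Thus $U_1(\mathcal A)$ is the usual frame from BML, and $U_\omega(\mathcal A)$ is the frame of [4, Def. 13]. For $s=a_1\dots a_n$, let $\hat s$ be the sequence whose $i$-th entry is the principal ultrafilter at $\mathrm{last}_k(a_1\dots a_i)$.

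**Definition 2.** A **$k$-extension** of a $\sigma$-structure $\mathcal A$ is a $\sigma$-structure $\mathcal M$ with frame $U_k(\mathcal A)$ such that $(\mathcal A,a)\equiv(\mathcal M,\pi_a)$ for all $a\in A$. It is **full** if, moreover:

- **(F1)** $(\mathcal A,s)\equiv(\mathcal M,\hat s)$ for all $s\in A^+$;
- **(F2)** $\mathcal M$ is PPML-saturated;
- **(F3)** a unary predicate $P$ holds at $u$ iff $P^{\mathcal A}\in\mathrm{last}_*u$.

Our lower bounds apply to all $k$-extensions, and our upper bounds produce full ones. By (F1) and (F2), full extensions give the "bisimilarity somewhere else" result of [4, Thm. 18]: if $\mathcal M,\mathcal N$ are full $k$-extensions of $\mathcal A,\mathcal B$, then $(\mathcal A,s)\equiv(\mathcal B,t)$ iff $(\mathcal M,\hat s)$ and $(\mathcal N,\hat t)$ are bisimilar.

The classical construction also acts on maps. By a **bounded morphism** $h:\mathcal A\to\mathcal B$ we mean a bounded morphism of frames such that $s\in R^{\mathcal A}$ iff $h(s)\in R^{\mathcal B}$, for every predicate $R$ and every tuple $s$ of its arity. Let $U_k(h)$ send an ultrafilter to its image under the coordinatewise action of $h$.

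**Definition 3.** An assignment of a $k$-extension $\mathcal M(\mathcal A)$ to each $\sigma$-structure $\mathcal A$ is **natural** if $U_k(h):\mathcal M(\mathcal A)\to\mathcal M(\mathcal B)$ is a bounded morphism whenever $h:\mathcal A\to\mathcal B$ is one.

The first upper bound combines the construction of [4] with the bounded-memory semantics of [5, Remark 2.7]. The reduction to BML that we use is anticipated by a remark in [4, Sec. 3.3].

**Proposition 4.** *If all predicates of $\sigma$ have arity at most $k$, there is a natural assignment of full $k$-extensions to $\sigma$-structures.*

*Proof.* Regard the predicates as propositional symbols. Let $\mathcal K$ be the Kripke model on $(A^{\leq k},\to)$ in which $R$ holds at $s$ iff $\mathcal A,s\models R$. Induction on $\phi$ gives, for all $s\in A^+$,

$$\mathcal A,s\models\phi\quad\text{iff}\quad\mathcal K,\mathrm{last}_k(s)\models\phi.$$

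The classical extension $\mathcal K^{ue}$ is modally saturated, and each $\pi_s$ has the same BML-theory as $s$ [1, Sec. 2.5].

Put $u_1\dots u_r\in R^{\mathcal M}$ iff $R$ holds at $u_r$ in $\mathcal K^{ue}$. As in [4, Lemma 3], let $N_n(\phi)$ result from replacing by $\bot$ each occurrence of a predicate $R$ under fewer than $\mathrm{arity}(R)-n$ diamonds. Then $\phi$ and $N_n(\phi)$ agree on valuations of length $n$, and another induction gives

$$\mathcal M,u_1\dots u_n\models\phi\quad\text{iff}\quad\mathcal K^{ue},u_n\models N_n(\phi).$$

Conditions (F1) and (F2) follow, and (F3) holds by definition.

A bounded morphism of $\sigma$-structures induces one between the associated Kripke models. Taking images of ultrafilters gives a bounded morphism between their classical extensions [1, Sec. 5.4]. This proves naturality. ∎

## 3 Countable Signatures: Length Two Suffices

Throughout this section, $\sigma$ is countable and $\mathcal A$ is a $\sigma$-structure of any cardinality. We will label paths of $U_2(\mathcal A)$ by complete first-order types, and read the predicates off the labels. For this to work, an ultrafilter must have enough successors to represent every way of extending a type.

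### 3.1 Counting Types and Ultrafilters

Fix an $\omega$-saturated elementary extension $\mathcal A^*$ of $\mathcal A$. An **$n$-type** is the set of all first-order formulas in $x_1,\dots,x_n$, with equality, satisfied by some $n$-tuple of $\mathcal A^*$. Every set of such formulas that is finitely satisfiable in $\mathcal A$ is contained in an $n$-type. There are at most $\mathfrak c$ types.

For an $(n+1)$-type $\tau$, let $\mathrm{head}(\tau)$ and $\mathrm{tail}(\tau)$ be the types of the first $n$ and the last $n$ entries of a realization. Choose $\bar a$ realizing $\mathrm{head}(\tau)$. The **weight** $\mathrm{wt}(\tau)$ is the number of $c\in A^*$ such that $\bar ac$ realizes $\tau$, if this number is finite, and is $\mathfrak c$ otherwise. By $\omega$-saturation, for every positive integer $d$,

$$\mathrm{wt}(\tau)\geq d\quad\text{iff}\quad(\exists^{\geq d}x_{n+1}\,\theta)\in\mathrm{head}(\tau)\text{ for all }\theta\in\tau.\tag{1}$$

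Hence the weight is at least $1$ and does not depend on $\bar a$.

**Lemma 5.** *Let $n\geq2$, and let $\eta,\tau$ be $n$-types with $\mathrm{tail}(\eta)=\mathrm{head}(\tau)$. The set $\mathrm{Am}(\eta,\tau)$ of $(n+1)$-types with head $\eta$ and tail $\tau$ is nonempty, and*

$$\sum_{\tau'\in\mathrm{Am}(\eta,\tau)}\mathrm{wt}(\tau')\leq\mathrm{wt}(\tau).$$

*Proof.* Let $a_1\dots a_n$ realize $\eta$. Consider the nonempty set of those $c$ for which $a_2\dots a_nc$ realizes $\tau$. Partition it according to the type of $a_1\dots a_nc$. The classes correspond exactly to the members of $\mathrm{Am}(\eta,\tau)$. If the set is finite, we obtain equality. Otherwise, the sum is at most $\mathfrak c\cdot\mathfrak c=\mathrm{wt}(\tau)$. ∎

We now turn to ultrafilters. For $u\in\beta(A^{\leq2})$, write $\mathrm{end}(u)=\mathrm{last}_*u\in\beta A$. For $p\in\beta A$, put

$$V(p)=\{v\in\beta(A^{\leq2})\mid Y\times A\in v\text{ for all }Y\in p\}.$$

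**Lemma 6.** *In $U_2(\mathcal A)$, we have $u\prec v$ iff $v\in V(\mathrm{end}(u))$ and $E^{\mathcal A}\in v$.*

*Proof.* If $u\prec v$ and $Y\in\mathrm{end}(u)$, then $(Y\times A)\cap E^{\mathcal A}\in v$ by Lemma 1(1).

Conversely, assume the right-hand side and let $X\in v$. Let $Y$ be the set of first coordinates of pairs in $X\cap E^{\mathcal A}$. Then $Y\in\mathrm{end}(u)$, since $(A\setminus Y)\times A$ is disjoint from $X\cap E^{\mathcal A}\in v$. Every sequence ending in $Y$ has a successor in $X$, so $m(X)\in u$. ∎

The next lemma supplies the required number of ultrafilters. For $C\subseteq A^2$, we write $C(a)=\{c\mid(a,c)\in C\}$.

**Lemma 7.** *Let $p\in\beta A$, let $C_0\supseteq C_1\supseteq\cdots$ be subsets of $A^2$, and let*

$$K=\{v\in V(p)\mid C_i\in v\text{ for all }i\}.$$

*If $d$ is a positive integer and $\{a\mid|C_i(a)|\geq d\}\in p$ for all $i$, then $|K|\geq d$. If this holds for every $d$, then $|K|\geq\mathfrak c$.*

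*Proof.* For each $a$, there is a coloring $\chi_a:A\to\{1,\dots,d\}$ that takes every color on every $C_i(a)$ of size at least $d$. Indeed, if all $C_i(a)$ are infinite, successively choose $d$ unused elements of each and give them distinct colors. Otherwise, the sequence $(C_i(a))_i$ is eventually constant. It is then enough to treat its smallest member of size at least $d$, if there is one.

For each color $l$, the sets $Y\times A$ with $Y\in p$, the sets $C_i$, and the set $\{(a,c)\mid\chi_a(c)=l\}$ together have the finite intersection property. Extending these $d$ families to ultrafilters gives $d$ distinct members of $K$.

Suppose now that $K$ is infinite. A set belonging to infinitely many members of $K$ can be split into two parts, one belonging to some member of $K$ and the other to infinitely many. Iterating, we obtain pairwise disjoint sets $Z_n$ and ultrafilters $v_n\in K$ with $Z_n\in v_n$. For $z\in\beta\mathbb N$, the ultrafilter

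$$v_z=\{X\mid\{n\mid X\in v_n\}\in z\}$$

belongs to $K$, and it contains $\bigcup_{n\in N}Z_n$ iff $N\in z$. Thus $|K|\geq|\beta\mathbb N|\geq\mathfrak c$. ∎

### 3.2 Labeling Paths by Types

A sequence $\bar u=u_1\dots u_n$ in $U_2(\mathcal A)$ is **linked** if $u_{i+1}\in V(\mathrm{end}(u_i))$ for all $i<n$. By Lemma 6, every path is linked. We abbreviate $V(\mathrm{end}(u_n))$ to $V(\bar u)$.

A linked sequence is **grounded**, with **trace** $a_1\dots a_n$, if $\mathrm{end}(u_i)=\pi_{a_i}$ for every $i$. For instance, $\hat s$ is grounded with trace $s$. We write $\theta^{\mathcal A}$ for the relation defined by $\theta$ in $\mathcal A$.

**Lemma 8.** *One can assign an $n$-type $q(\bar u)$ to each linked sequence $\bar u$ of each length $n$, so that the following hold.*

- **(L1)** *$\theta(x_1)\in q(u)$ iff $\theta^{\mathcal A}\in\mathrm{end}(u)$, and $\theta(x_1,x_2)\in q(uv)$ iff $\theta^{\mathcal A}\in v$.*
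- **(L2)** *For $n\geq2$, the head of $q(u_1\dots u_n)$ is $q(u_1\dots u_{n-1})$, and its tail is $q(u_2\dots u_n)$.*
- **(L3)** *If $\mathrm{head}(\tau)=q(\bar u)$, then $F(\bar u,\tau):=\{v\in V(\bar u)\mid q(\bar uv)=\tau\}$ has at least $\mathrm{wt}(\tau)$ elements.*
- **(L4)** *If $\bar u$ is grounded with trace $\bar a$ and $v\in V(\bar u)$, then $\theta\in q(\bar uv)$ iff $\{c\mid\mathcal A\models\theta(\bar a,c)\}\in\mathrm{end}(v)$.*
- **(L5)** *The type $q(u_1\dots u_n)$ depends on $u_1$ only through $\mathrm{end}(u_1)$.*

*In particular, a grounded sequence is labeled by the type of its trace.*

*Proof.* The last assertion follows, at each length, from (L1) and (L4). For a type $\tau$, let $\theta_0,\theta_1,\dots$ be the conjunctions of the initial segments of an enumeration of $\tau$.

Define $q$ on lengths $1$ and $2$ by (L1). This gives complete, finitely satisfiable sets of formulas, hence types. Conditions (L2), (L4) and (L5) at these lengths follow directly from the definitions. For (L3), apply Lemma 7 with $p=\mathrm{end}(u)$ and $C_i=\theta_i^{\mathcal A}$. Its hypothesis holds for every finite $d\leq\mathrm{wt}(\tau)$ by (1), and its set $K$ is $F(u,\tau)$.

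Now suppose that $q$ has been defined up to length $n\geq2$. Fix a linked $\bar u=u_1\dots u_n$, and put $\bar u^-=u_2\dots u_n$. We define $q(\bar uv)$ for $v\in V(\bar u)=V(\bar u^-)$.

**Case $\bar u$ is grounded**, with trace $\bar a=a_1\dots a_n$. Use (L4) as the definition. The resulting head is the type of $\bar a$, which is $q(\bar u)$. The tail is $q(\bar u^-v)$, by (L4) for $\bar u^-$. Condition (L3) follows from (1) and Lemma 7, applied with

$$p=\pi_{a_n},\qquad C_i=\{(a_n,c)\mid\mathcal A\models\theta_i(\bar a,c)\}.$$

**Case $\bar u$ is not grounded.** The sets $F(\bar u^-,\tau)$ partition $V(\bar u)$, where $\tau$ ranges over the $n$-types with head $q(\bar u^-)=\mathrm{tail}(q(\bar u))$. By Lemma 5 and (L3) for $\bar u^-$, each $F(\bar u^-,\tau)$ can be partitioned into pieces indexed by $\tau'\in\mathrm{Am}(q(\bar u),\tau)$, with at least $\mathrm{wt}(\tau')$ elements in piece $\tau'$. Put $q(\bar uv)=\tau'$ for $v$ in that piece.

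Condition (L2) holds by construction. So does (L3), since every $\tau'$ with head $q(\bar u)$ belongs to $\mathrm{Am}(q(\bar u),\mathrm{tail}(\tau'))$.

In both cases, the data used depend on $u_1$ only through $\mathrm{end}(u_1)$. Choosing the same partitions for the same data ensures (L5). ∎

We can now prove the main upper bound.

**Theorem 9.** *Every structure over a countable signature has a full $2$-extension.*

*Proof.* Define $\mathcal M$ on $U_2(\mathcal A)$ as follows. An $r$-ary predicate $R$ holds of $\bar u$ iff $\bar u$ is linked and $R(x_1,\dots,x_r)\in q(\bar u)$. We claim that, for every linked $\bar u$ of length $n$,

$$\mathcal M,\bar u\models\phi\quad\text{iff}\quad\mathrm{ST}_n(\phi)\in q(\bar u).\tag{2}$$

We argue by induction on $\phi$. For a predicate of arity at most $n$, apply (L2) repeatedly. For a predicate of larger arity, both sides are false. The Boolean cases hold because types are complete.

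For $\Diamond\psi$, note that (L1), (L2) and Lemma 6 give

$$u_n\prec v\quad\text{iff}\quad v\in V(\bar u)\text{ and }E(x_n,x_{n+1})\in q(\bar uv).\tag{3}$$

By (L2) and (L3), the types $q(\bar uv)$ with $v\in V(\bar u)$ are exactly the types with head $q(\bar u)$. Thus $\Diamond\psi$ holds at $\bar u$ iff some type with this head contains $E(x_n,x_{n+1})\wedge\mathrm{ST}_{n+1}(\psi)$. This is equivalent to $\mathrm{ST}_n(\Diamond\psi)\in q(\bar u)$, which proves (2).

Condition (F1) follows because $q(\hat s)$ is the type of $s$. Condition (F3) follows from (L1).

For (F2), let $\Sigma$ be finitely satisfiable among the successor valuations of $\bar u$, and assume first that $\bar u$ is linked. By (2) and (3), the set

$$q(\bar u)\cup\{E(x_n,x_{n+1})\}\cup\{\mathrm{ST}_{n+1}(\phi)\mid\phi\in\Sigma\}$$

is finitely satisfiable in $\mathcal A$. Extend it to a type $\tau$, and use (L3) to choose $v\in F(\bar u,\tau)$. Then $u_n\prec v$, and $\bar uv$ satisfies $\Sigma$.

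For an arbitrary $\bar u$, let $\bar u^\circ$ be its longest linked suffix. The two sequences satisfy the same predicates, since predicates hold only of linked tuples. Moreover, $(\bar uv)^\circ=\bar u^\circ v$ whenever $u_n\prec v$. By induction on formulas, every sequence satisfies the same formulas as its longest linked suffix. Saturation at $\bar u$ therefore follows from saturation at $\bar u^\circ$. ∎

Identifying the ultrafilters that have the same principal end gives an extension in the literal sense.

**Corollary 10.** *For every structure $\mathcal A$ over a countable signature, there is a PPML-saturated structure $\widehat{\mathcal A}$ with domain*

$$\{\pi_a\mid a\in A\}\cup\{v\in\beta(A^{\leq2})\mid A^2\in v\text{ and }\mathrm{end}(v)\text{ is nonprincipal}\}$$

*such that $a\mapsto\pi_a$ is an embedding preserving all PPML-formulas at all valuations. If $\mathcal A$ is finite, this embedding is an isomorphism.*

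*Proof.* Let $\mathcal M$ be as above, and let $g,g'$ belong to the displayed set. If $\mathrm{end}(g')$ is nonprincipal, put $\ell(g,g')=g'$. If $g'=\pi_c$, let $\ell(g,g')$ be the image of $\mathrm{end}(g)$ under $a\mapsto ac$. This is the only member of $V(\mathrm{end}(g))$ with end $\pi_c$. Define

$$L(g_1\dots g_n)=g_1\,\ell(g_1,g_2)\dots\ell(g_{n-1},g_n).$$

For every $R\in\sigma$, including $E$, put $\bar g\in R^{\widehat{\mathcal A}}$ iff $L(\bar g)\in R^{\mathcal M}$.

The sequences $L(\mathrm{last}_r(\bar g))$ and $\mathrm{last}_r(L(\bar g))$ can differ only in their first entries, which have the same end. By (L5) and Lemma 6, no relation of $\mathcal M$ distinguishes them. Also, every member of $V(\mathrm{end}(g))$ has the form $\ell(g,g')$.

It follows that $L$ preserves the truth values of predicates, and maps the successor valuations of $\bar g$ onto those of $L(\bar g)$. Its graph is therefore a bisimulation, and $\widehat{\mathcal A}$ inherits saturation from $\mathcal M$. The claims about the embedding follow from $L(\pi_{a_1}\dots\pi_{a_n})=\widehat{a_1\dots a_n}$. If $A$ is finite, all ends are principal, so the embedding is onto. ∎

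## 4 Lower Bounds

We now show that Thm. 9 cannot be improved in any of three directions: the length cannot be reduced, the construction cannot be made natural, and countability cannot be dropped.

### 4.1 Ultrafilters over Points

Fix a nonprincipal $p\in\beta\mathbb N$, and let $J=\{(c_1,c_2)\in\mathbb N^2\mid c_1\neq c_2\}$. Choose $u\in\beta J$ containing $J\cap(X\times X)$ for all $X\in p$. The two projections differ everywhere on $J$, yet both send $u$ to $p$. This is the familiar example of a non-Hausdorff ultrafilter (see [2]).

**Proposition 11.** *Some countable structure with a single binary predicate has no $1$-extension.*

*Proof.* Take the disjoint union of $\{\rho\}$, $J$ and $\mathbb N$. For each $j=(c_1,c_2)\in J$, add the edges $\rho\prec j$, $j\prec c_1$ and $j\prec c_2$. Let $B$ consist of the pairs $(j,c_1)$. Then $\rho$ satisfies $\Box(\Diamond B\wedge\Diamond\neg B)$.

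In $U_1(\mathcal A)$ we have $\pi_\rho\prec u$. By Lemma 1(1), a successor of $u$ contains every $X\in p$, so $u$ has at most one successor. Hence the formula fails at $\pi_\rho$ under every interpretation of $B$. ∎

### 4.2 Natural Constructions

The proof of Thm. 9 distributes labels arbitrarily among ultrafilters. Naturality prevents this, because bounded morphisms can identify those ultrafilters.

**Theorem 12.** *Let $2\leq k<\omega$, and let $\sigma$ have two predicates $T_1,T_2$, both of arity $k+1$. There is no natural assignment of $k$-extensions to $\sigma$-structures, even to the countable ones.*

*Proof.* Keep $p$, $J$ and $u$ from Sec. 4.1. The structure $\mathcal A$ has a root $\rho$, points $j^1,\dots,j^k$ for each $j\in J$, points $b^1,\dots,b^{k-1}$, and the natural numbers. Its edges are

$$\rho\prec j^1\prec\dots\prec j^k\prec b^1\prec\dots\prec b^{k-1}\prec c\qquad(j\in J,\ c\in\mathbb N).$$

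The predicate $T_i$ consists of the tuples $j^kb^1\dots b^{k-1}c_i$, for $j=(c_1,c_2)\in J$. The root satisfies

$$\Box^k\bigl(\Diamond^k(T_1\wedge\neg T_2)\wedge\Diamond^k(\neg T_1\wedge T_2)\wedge\Diamond^k(\neg T_1\wedge\neg T_2)\bigr).\tag{4}$$

Suppose that $\mathcal M(\cdot)$ is a natural assignment. For $0\leq i<k$, let $u_i$ be the image of $u$ under

$$j\mapsto\mathrm{last}_k(j^1\dots j^kb^1\dots b^i).$$

For $v\in\beta\mathbb N$, let $v^\dagger$ be its image under $c\mapsto b^1\dots b^{k-1}c$. Let $\chi(v)$ be the pair of truth values of $T_1,T_2$ on the tuple $u_0\dots u_{k-1}v^\dagger$ in $\mathcal M(\mathcal A)$.

By Lemma 1(2), there is a path of $k$ steps from $\pi_\rho$ to $u_0$. By Lemma 1(1), every path of $k$ steps from $u_0$ has the form $u_0\dots u_{k-1}v^\dagger$. Since (4) holds at $\pi_\rho$, the function $\chi$ takes at least three values.

Now let $v,v'\neq p$, and choose $X\in p$ belonging to neither $v$ nor $v'$. Obtain a substructure $\mathcal B$ of $\mathcal A$ by deleting $\rho$ and all points $j^i$ with $j\notin X\times X$. It is closed under successors, so the inclusion $\iota:\mathcal B\to\mathcal A$ is a bounded morphism.

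Obtain $\mathcal C$ from $\mathcal B$ by deleting all elements of $\mathbb N\setminus X$ except one, say $c_0$. Let $h:\mathcal B\to\mathcal C$ send $\mathbb N\setminus X$ to $c_0$ and fix everything else. The identified points have the same predecessor, have no successors, and occur in no tuple of $T_1^{\mathcal B}$ or $T_2^{\mathcal B}$. Thus $h$ is also a bounded morphism.

The ultrafilters $u_i$, $v^\dagger$ and $v'^\dagger$ all contain $B^{\leq k}$. They are therefore the images under $U_k(\iota)$ of their restrictions to that set. The map $U_k(h)$ sends the restrictions of $v^\dagger$ and $v'^\dagger$ to the same ultrafilter, the principal one at $b^1\dots b^{k-1}c_0$. Since $U_k(\iota)$ and $U_k(h)$ preserve and reflect the predicates, $\chi(v)=\chi(v')$.

So $\chi$ is constant on $\beta\mathbb N\setminus\{p\}$ and takes at most two values, a contradiction. ∎

### 4.3 Uncountable Signatures

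Here the first task is to make the conclusion of Lemma 7 fail for a family of $\aleph_1$ sets. A nonprincipal ultrafilter over $\mathbb N$ with $\aleph_1$ generators would do, but ZFC does not prove that one exists. Fortunately, it is enough to generate an ultrafilter *relative to one of its images*.

The method below is adapted from Kunen's construction of ultrafilters with independent families [6]. Shelah uses that method to control the coinitiality of the nonstandard integers in an ultrapower [11, Ch. VI, §3]; see also [7]. We give a direct proof of the statement we need.

**Lemma 13.** *There are countable sets $S$ and $I$, a finite-to-one map $f:S\to I$, an ultrafilter $w\in\beta S$, and sets $W_\alpha\in w$ for $\alpha<\omega_1$, such that:*

1. *$f$ is injective on no member of $w$;*
2. *if $v\in\beta S$ contains every $W_\alpha$ and $f_*v=f_*w$, then $v=w$.*

*Proof.* Let $\mathrm{Fin}$ be the discrete space of finite subsets of $\mathbb N$. A product of at most $\mathfrak c$ separable spaces is separable, by the Hewitt–Marczewski–Pondiczery theorem [3, Sec. 2.3]. We may therefore fix a countable dense set $I\subseteq\mathrm{Fin}^{\omega_1}$.

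A **box** is a subset of $I$ obtained by prescribing the values of finitely many coordinates. It is **below $\alpha$** if these coordinates are smaller than $\alpha$. Boxes are nonempty, and a nonempty intersection of two boxes is a box. A subset of $I$ is **dense** if it meets every box.

By Zorn's lemma, choose a filter $D$ over $I$ that is maximal among filters consisting of dense sets. Maximality gives:

$$\text{if }Y\cap\Delta\text{ is dense for every }\Delta\in D,\text{ then }Y\in D.\tag{5}$$

A property holds **almost everywhere** in a box $O$ if it holds on $O\cap\Delta$ for some $\Delta\in D$. Define

$$S=\{(x,i)\in I\times\mathbb N\mid i\in x(0)\},\qquad f(x,i)=x,\qquad W_\alpha=\{(x,i)\in S\mid i\in x(\alpha)\}.$$

For $Z\subseteq S$, put $Z_x=\{i\mid(x,i)\in Z\}$. A box **decides** $Z$ if $Z_x$ is constant almost everywhere in it.

**Step 1: every box contains a box deciding $Z$.** First let $Y\subseteq I$, and let $O$ be a box. If $Y\cap\Delta\cap O'=\emptyset$ for some $\Delta\in D$ and some box $O'\subseteq O$, then membership in $Y$ fails almost everywhere in $O'$. Otherwise, (5) gives $Y\cup(I\setminus O)\in D$, because a box not contained in $O$ contains a box disjoint from $O$. In that case, membership in $Y$ holds almost everywhere in $O$.

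To decide $Z$, first shrink the given box so that $x(0)$ is prescribed. Then apply the preceding observation successively to the finitely many sets $\{x\mid i\in Z_x\}$ with $i\in x(0)$.

**Step 2: a chain of algebras.** For $1\leq\alpha<\omega_1$, let $\mathbb B_\alpha$ consist of those $Z\subseteq S$ such that every box meets a box below $\alpha$ deciding $Z$. These families increase with $\alpha$, and they contain $S$.

Each $\mathbb B_\alpha$ is a Boolean algebra of sets. Indeed, let $Z,Z'\in\mathbb B_\alpha$, and let $O$ be a box. Choose $O_1$ below $\alpha$ deciding $Z$ and meeting $O$. Then choose $O_2$ below $\alpha$ deciding $Z'$ and meeting $O\cap O_1$. The box $O_1\cap O_2$ is below $\alpha$, meets $O$, and decides both $Z\cap Z'$ and $Z\setminus Z'$.

Every $Z\subseteq S$ belongs to some $\mathbb B_\alpha$. To see this, take a maximal family of pairwise disjoint boxes deciding $Z$. By Step 1, every box meets a member of this family. The family is countable because $I$ is countable, so all its members are below a single $\alpha<\omega_1$.

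**Step 3: shrinking wide sets.** Call $Z\subseteq S$ **wide** if, for every $n$ and every $\Delta\in D$, there is $x\in\Delta$ with $|Z_x|\geq n$. The set $S$ is wide, and the sets that are not wide form an ideal. For $Z\in\mathbb B_\alpha$, put

$$Z^{[\alpha]}=\{(x,i)\in S\mid i\in x(\alpha)\text{ and }x(\alpha)\subseteq Z_x\}.$$

This operation preserves binary intersections, and $Z^{[\alpha]}\subseteq Z\cap W_\alpha$. If a box below $\alpha$ decides $Z$, then prescribing any value for $x(\alpha)$ gives a box deciding $Z^{[\alpha]}$. Hence $Z^{[\alpha]}\in\mathbb B_{\alpha+1}$.

We claim that $Z^{[\alpha]}$ is wide whenever $Z\in\mathbb B_\alpha$ is wide. Fix $n$, and suppose that every box below $\alpha$ deciding $Z$ gives it a value of size less than $n$. Since every box meets such a box, the set $\{x\mid|Z_x|<n\}$ has dense intersection with every member of $D$. By (5) it belongs to $D$, contradicting wideness.

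There are therefore a box $O$ below $\alpha$ and a set $G$ with $|G|\geq n$, such that $Z_x=G$ almost everywhere in $O$. Almost everywhere in the box $\{x\in O\mid x(\alpha)=G\}$, we have $(Z^{[\alpha]})_x=G$. As $D$ is a filter of dense sets, each of its members contains such an $x$. This proves the claim.

**Step 4: the ultrafilter.** We construct an increasing sequence of ultrafilters $w_\alpha$ of the algebras $\mathbb B_\alpha$, all consisting of wide sets. By the prime ideal theorem, any nonempty family of wide sets in $\mathbb B_\alpha$ that is closed under binary intersections extends to such an ultrafilter.

Let $w_1$ extend $\{S\}$. At a limit stage, extend the union of the earlier ultrafilters. At stage $\alpha+1$, extend $\{Z^{[\alpha]}\mid Z\in w_\alpha\}$, using Step 3. Since $Z^{[\alpha]}\subseteq Z$, we have $w_\alpha\subseteq w_{\alpha+1}$.

By Step 2, $w=\bigcup_\alpha w_\alpha$ is an ultrafilter over $S$. It contains $W_0=S$, and it contains $W_\alpha\supseteq S^{[\alpha]}$ for $\alpha\geq1$. All its members are wide, which proves item 1.

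For item 2, let $Z\in w_\alpha$ and put $Y=\{x\mid x(\alpha)\subseteq Z_x\}$. Then

$$W_\alpha\cap f^{-1}[Y]=Z^{[\alpha]}\in w,$$

so $Y\in f_*w=f_*v$. Hence $v$ contains both $W_\alpha$ and $f^{-1}[Y]$, and therefore contains $Z$. Thus $w\subseteq v$, and the two ultrafilters are equal. ∎

A $k$-extension may interpret even the unary predicates in an unintended way, so it is not enough to name the sets $W_\alpha$ by predicates. We encode them in the frame instead.

**Theorem 14.** *Let $2\leq k<\omega$. There is a structure of size $\aleph_1$, with two predicates of arity $k+1$ and $\aleph_1$ unary predicates, that has no $k$-extension.*

*Proof.* Take $f:S\to I$, $w$ and $(W_\alpha)$ from Lemma 13. This time, let

$$J=\{(c_1,c_2)\in S^2\mid c_1\neq c_2\text{ and }f(c_1)=f(c_2)\},$$

and write $f(j)$ for the common value of $f$ on the entries of $j\in J$.

The structure $\mathcal A$ has a root $\rho$, the elements of $J$ and of $S$, points $x^1,\dots,x^{k-1}$ for each $x\in I$, a dead end $o$, and **markers** $e_\alpha$ for $\alpha<\omega_1$. For $j\in J$, $x\in I$ and $c\in S$, its edges are

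$$\rho\prec j\prec f(j)^1,\qquad x^1\prec\dots\prec x^{k-1},\qquad f(c)^{k-1}\prec c\prec o,$$

together with

$$e_\alpha\prec e_\alpha,\qquad j\prec e_\alpha\ \text{ if }j\in W_\alpha\times W_\alpha,\qquad c\prec e_\alpha\ \text{ if }c\notin W_\alpha.$$

The unary predicate $P_\alpha$ holds only at $e_\alpha$. For $i=1,2$, the predicate $T_i$ consists of the tuples $j\,f(j)^1\dots f(j)^{k-1}c_i$, for $j=(c_1,c_2)\in J$.

Put $\gamma_\alpha=\Diamond^kP_\alpha$ and $\delta=\Diamond\Box\bot$. At a valuation ending in $j\in J$, the formula $\gamma_\alpha$ holds iff $j\in W_\alpha\times W_\alpha$, since reaching a marker through $S$ takes more than $k$ steps. At a valuation ending in $c\in S$, it holds iff $c\notin W_\alpha$. Consequently, $\rho$ satisfies

$$\Box\bigl(\Diamond^k(T_1\wedge\neg T_2\wedge\delta)\wedge\Diamond^k(T_2\wedge\neg T_1\wedge\delta)\bigr)\tag{6}$$

and, for every $\alpha<\omega_1$,

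$$\Box\bigl(\gamma_\alpha\to\Box^k((T_1\vee T_2)\to\neg\gamma_\alpha)\bigr).\tag{7}$$

Suppose that $\mathcal M$ is a $k$-extension of $\mathcal A$. Let $\bar e_\alpha$ consist of $k$ copies of $e_\alpha$. The formula $\Box^{k-1}P_\alpha$ holds at $e_\alpha$, hence at $\pi_{e_\alpha}$. It follows that $\pi_{\bar e_\alpha}\in P_\alpha^{\mathcal M}$. Applying Lemma 1(2) to the maps that append successive copies of $e_\alpha$, we obtain:

$(*)$ If $\{s\in A^{\leq k}\mid\mathrm{last}(s)\prec e_\alpha\}\in y$, then $\gamma_\alpha$ holds at every valuation of $\mathcal M$ ending in $y$.

By Lemma 13(1), there is $u\in\beta J$ containing $J\cap(Z\times Z)$ for all $Z\in w$. Taking $Z=f^{-1}[Y]$ with $Y\in f_*w$ shows that $f_*u=f_*w$. For $0\leq i<k$, let $u_i$ be the image of $u$ under

$$g_i(j)=\mathrm{last}_k(\rho\,j\,f(j)^1\dots f(j)^i).$$

Then $\pi_\rho\prec u_0$. By $(*)$, the valuation $\pi_\rho u_0$ satisfies every $\gamma_\alpha$.

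Consider any path $u_0=y_0\prec y_1\prec\dots\prec y_k$ such that

$$\mathcal M,\pi_\rho y_0\dots y_k\models(T_1\vee T_2)\wedge\delta.$$

We show that this path is uniquely determined.

Let $H$ be the set of sequences in $A^{\leq k}$ ending in a marker. It is closed under successors, and each of its elements has a successor. If some $y_i$ contained $H$, then by Lemma 1 every successor of $y_k$ would contain $H$ and would itself have a successor. This contradicts $\delta$. Hence no $y_i$ contains $H$.

For $1\leq i<k$, the only successor of $g_{i-1}(j)$ outside $H$ is $g_i(j)$. By Lemma 1(1) and induction, $y_i$ contains $g_i[X]$ for all $X\in u$. Thus $y_i=u_i$.

The successors of $g_{k-1}(j)$ are the sequences $c^\dagger=f(c)^1\dots f(c)^{k-1}c$ with $c\in S$ and $f(c)=f(j)$. By Lemma 1(1) again, $y_k$ contains $\{c^\dagger\mid f(c)\in Y\}$ for every $Y\in f_*u$. Therefore $y_k$ is the image under $c\mapsto c^\dagger$ of some $v\in\beta S$ with $f_*v=f_*u=f_*w$.

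By (7), every $\gamma_\alpha$ fails at $\pi_\rho y_0\dots y_k$. By $(*)$, it follows that $S\setminus W_\alpha\notin v$ for every $\alpha$. Lemma 13(2) now gives $v=w$, which determines $y_k$.

There is thus at most one such path, whereas (6) requires two. This is a contradiction. ∎

### 4.4 The Classification

We can now put the bounds together. In the following statement, "arity at most $\omega$" imposes no restriction.

**Theorem 15.** *Let $1\leq k,r\leq\omega$, and let $\kappa\geq1$ be a cardinal. Consider the signatures with at most $\kappa$ predicates, each of arity at most $r$.*

1. *Every structure over every such signature has a $k$-extension iff either $k\geq r$, or $k\geq2$ and $\kappa\leq\aleph_0$.*
2. *If $\kappa\geq2$, every such signature admits a natural assignment of $k$-extensions iff $k\geq r$.*

*In all positive cases, the extensions can be chosen full.*

*Proof.* The positive cases are Prop. 4 and Thm. 9. For the negative ones, suppose that $k<r$, so that $k$ is finite and predicates of arity $k+1$ are allowed. If $k=1$, Prop. 11 applies to both items. If $k\geq2$, use Thm. 14 for item 1, where $\kappa\geq\aleph_1$, and Thm. 12 for item 2. ∎

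Finally, a single structure can require the unbounded sequences of [4].

**Corollary 16.** *Some structure of size $\aleph_1$, over a signature of size $\aleph_1$, has no $k$-extension for any finite $k$.*

*Proof.* Take the disjoint union of the structures from Prop. 11 and Thm. 14, over all finite $k\geq2$, with their predicates renamed apart. For each $k$, the corresponding proof uses only formulas evaluated in one component and ultrafilters concentrated on sequences from that component. It applies to the union unchanged. ∎

## 5 Conclusions

We have determined the sequence length needed by truncations of the PPML ultrafilter extension. For countable signatures, ultrafilters over points and pairs can carry predicates of every arity, while preserving truth and providing saturation. Ultrafilters over points alone cannot. Once naturality is required, or $\aleph_1$ predicates are allowed, the construction of [4] truncated at the maximal arity has the optimal length in the worst case.

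Two finer questions are left open. Thm. 12 uses two predicates, and we have not determined the optimal length for natural constructions with a single predicate of arity at least $3$. The structure in Thm. 14 is countable apart from its markers, and we do not know whether a countable counterexample exists.
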